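# A Short Proof of Deadbeat Consensus and Disagreement Prediction for High-order Integrator Networks with a Spanning Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the prediction theorems of Hu, Zhang, Xu, Hu and Ren for discrete-time multi-agent systems (MASs) of $s$-th order integrators, linearly coupled over a fixed digraph with a spanning tree. The consensus vector affects only the first $s$ entries of the sequence of initial forward differences of an agent's output. The remaining entries obey a reversible linear recurrence of some order $D$, and running it backward isolates the consensus vector. From noise-free data, the consensus and disagreement vectors are recovered with $2N+s$ samples for every initial state if a bound $N\ge D$ is known. Without any knowledge of the network, $2D+s+1$ samples suffice for almost every initial state. The latter are exactly the samples that the original algorithm reads; the length $2D+1$ stated for that algorithm is shown to be insufficient in general for $s\ge2$. No Jordan form, $\mathcal Z$-transform, partial fraction expansion or stability assumption is needed.

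*Key words:* deadbeat consensus prediction; multi-agent systems; linear recurrences; Hankel matrices.

## 1 Introduction

Linear consensus protocols usually bring the agents of a network to agreement only in the limit (Olfati-Saber & Murray, 2004; Ren & Beard, 2005). On a fixed graph, however, each agent's output satisfies a linear recurrence, so a finite record can reveal the outcome in advance.

For first-order MASs, Sundaram and Hadjicostis (2007) used a minimal polynomial to express the consensus value through finitely many past values of one agent. Yuan et al. (2013) found the shortest such record by a rank test on a Hankel matrix, and Charalambous et al. (2015) treated averaging with delays. The underlying extrapolation goes back to Shanks (1955), and Kokiopoulou and Frossard (2007) applied it to consensus through the epsilon algorithm.

For high-order MASs, the agents agree on a polynomial trajectory, so there is in general no limit to extrapolate to. Hu et al. (2023, Theorems 1 and 2) showed that one agent can nevertheless predict both this trajectory and its own deviation from it. Their proof diagonalizes the Laplacian and analyzes the Jordan chain of the closed-loop matrix at 1. It then splits a $\mathcal Z$-transform by matching derivatives, and inverts the remainder by partial fractions over real, complex and repeated poles. The problem is taken up again by Hu et al. (2025). The full text of that note was not available to me, so all comparisons refer to the 2023 paper.

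The contribution here is a much shorter proof of both theorems, based on extending the output's forward differences backward in their *order*. Its ingredients are classical: the splitting into agreement and disagreement (Olfati-Saber & Murray, 2004), the fitting of a recurrence as in Prony's method, and the principle that recurrent sequences which agree long enough agree forever (see Massey, 1969). Beyond basic linear algebra, the only result quoted is that a spanning tree makes 0 a simple Laplacian eigenvalue.

The proof covers every agent, and it needs neither the spectral assumption of Hu et al. nor a diagonalizable Laplacian. Two points of their formulation must be corrected for an agent that does not know the system. The memory length has to include the $s$ samples consumed by differencing, and the rank test is valid for almost every initial state, but not for all. Proposition 1 and Remark 3 show that the uncorrected statements are false.

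Section 2 states the problems, and Section 3 solves them. Section 4 works through an example, and Section 5 concludes.

As to notation, $\mathbf 1\in\mathbb R^n$ is the all-ones vector, semicolons stack column vectors, and $\Delta y(k):=y(k+1)-y(k)$. Sequences are indexed from 0, and empty sums are zero. "Almost every" means outside the zero set of a nonzero polynomial, and hence outside a set of Lebesgue measure zero.

## 2 Preliminaries and problem formulation

Let $n$ agents communicate over a fixed digraph with weights $a_{ij}\ge0$ and Laplacian $\mathcal L$, where $(\mathcal Lw)_i=\sum_ja_{ij}(w_i-w_j)$. Each agent is a chain of $s\ge1$ integrators under the protocol of Ren et al. (2007):

$$
\begin{aligned}
x_i^{(\ell)}(k+1)&=x_i^{(\ell)}(k)+\epsilon\,x_i^{(\ell+1)}(k),\qquad 1\le \ell<s,\\
x_i^{(s)}(k+1)&=x_i^{(s)}(k)+\omega\sum_{j=1}^na_{ij}\sum_{\ell=1}^sc_{\ell-1}\big(x_i^{(\ell)}(k)-x_j^{(\ell)}(k)\big).
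\end{aligned}\tag{1}
$$

Here $\epsilon>0$, $\omega<0$ and $c_0,\dots,c_{s-1}>0$. The states are scalar; vector states can be treated one coordinate at a time.

Put $X^{(\ell)}:=[x_1^{(\ell)};\dots;x_n^{(\ell)}]$ and $X:=[X^{(1)};\dots;X^{(s)}]$. Then (1) reads $X(k+1)=WX(k)$, where $W=I+\epsilon A$ and

$$
AX=\Big[X^{(2)};\ \dots;\ X^{(s)};\ \frac{\omega}{\epsilon}\,\mathcal L\sum_{\ell=1}^sc_{\ell-1}X^{(\ell)}\Big].\tag{2}
$$

**Assumption 1.** The digraph contains a directed spanning tree.

Under this assumption, 0 is an algebraically simple eigenvalue of $\mathcal L$ (Ren & Beard, 2005). Thus $\ker\mathcal L=\mathbb R\mathbf 1$, and there is a unique $p$ with $p^{\mathsf T}\mathcal L=0$ and $p^{\mathsf T}\mathbf 1=1$. Hu et al. also assume that the eigenvalues of $W$ lie in the closed unit disc. That assumption is not made here.

Fix any agent $i$, and let $e$ be the $i$-th unit vector of $\mathbb R^{sn}$. The agent's output is $y(k):=x_i^{(1)}(k)=e^{\mathsf T}X(k)$.

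**Definition 1** *(Consensus vector).* Let $\theta_j:=p^{\mathsf T}X^{(j+1)}(0)$ for $0\le j<s$, and $\theta_j:=0$ for $j\ge s$. The consensus vector $\wp_c(k)\in\mathbb R^s$ has entries

$$
\wp_c^{(\ell)}(k):=\sum_{j\ge0}\binom kj\epsilon^j\,\theta_{j+\ell-1},\qquad 1\le\ell\le s.\tag{3}
$$

**Definition 2** *(Individual disagreement vector).* The vector $\wp_i(k)\in\mathbb R^s$ has entries $\wp_i^{(\ell)}(k):=x_i^{(\ell)}(k)-\wp_c^{(\ell)}(k)$.

**Definition 3** *(Minimal polynomial pair).* Let $q_i$ be the monic polynomial of least degree with $e^{\mathsf T}q_i(W)=0$. Put $D:=\deg q_i-s$, which is the number $\overline D_i$ of Hu et al.

**Remark 1.** Formula (3) is the trajectory computed in the proof of Hu et al. Their Definition 1 has $k^j/j!$ in place of $\binom kj$, which makes a difference for $s\ge3$. Theorems 1 and 2 below hold for both versions, since their proofs recover $\theta_0,\dots,\theta_{s-1}$ and all $x_i^{(\ell)}(k)$.

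**Remark 2.** The algorithm of Hu et al. increases $N=0,1,\dots$ until the Hankel matrix

$$
\Gamma_N:=\big[\Delta^sy(j+h)\big]_{j,h=0}^{N}
$$

becomes singular, and takes that $N$ for $D$. They state the memory length as $2D+1$. This is the number of $s$-th differences in $\Gamma_D$, and forming them takes the $2D+s+1$ samples $y(0),\dots,y(2D+s)$.

In the following problems the agent knows $s$ and $\epsilon$, and "$M$ samples" means the exact values $y(0),\dots,y(M-1)$.

**Problem 1** *(Deadbeat consensus prediction).* From the samples, compute $\wp_c(k)$ for all $k\ge0$.

**Problem 2** *(Individual disagreement prediction).* From the samples, compute $\wp_i(k)$ for all $k\ge0$.

## 3 Main technical result

Since $\Delta^jy(k)=\epsilon^je^{\mathsf T}A^jW^kX(0)$, the scaled initial differences of the output are

$$
m_j:=\epsilon^{-j}\Delta^jy(0)=e^{\mathsf T}A^jX(0).\tag{4}
$$

Knowing $M$ samples is equivalent to knowing $m_0,\dots,m_{M-1}$. Put

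$$
\mu_j:=m_j-\theta_j .
$$

For $j\ge s$ the agent observes $\mu_j=m_j$. Problem 1 therefore amounts to finding the $s$ missing terms $\mu_0,\dots,\mu_{s-1}$.

**Lemma 1.** *Under Assumption 1, there is a monic polynomial $f(t)=\sum_{l=0}^Df_lt^l$ of degree $D$, determined by $q_i$, $s$ and $\epsilon$, such that $f_0\ne0$ and, for every initial state,*

$$
\sum_{l=0}^Df_l\,\mu_{j+l}=0\qquad\text{for all }j\ge0.\tag{5}
$$

*Every solution of (5) arises from some initial state.*

*Proof.* Let $V$ be the space of all $v=[v^{(1)};\dots;v^{(s)}]$ with $p^{\mathsf T}v^{(\ell)}=0$ for each $\ell$. Write

$$
X(0)=u+v,\qquad u=[\theta_0\mathbf 1;\dots;\theta_{s-1}\mathbf 1],\qquad v\in V.
$$

Here $\theta_0,\dots,\theta_{s-1}$ and $v$ can be chosen freely. Because $\mathcal L\mathbf 1=0$, the map (2) moves the blocks of $u$ up by one place and appends a zero block. Hence

$$
e^{\mathsf T}A^ju=\theta_j,\qquad e^{\mathsf T}A^jv=\mu_j\qquad(j\ge0).\tag{6}
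$$

Next, $AV=V$. Indeed, $p^{\mathsf T}\mathcal L=0$ gives $AV\subseteq V$. If $v\in V$ and $Av=0$, then (2) gives $v^{(2)}=\dots=v^{(s)}=0$ and, as $\omega c_0\neq0$, $\mathcal Lv^{(1)}=0$. So $v^{(1)}$ is a multiple of $\mathbf 1$ with $p^{\mathsf T}v^{(1)}=0$, and $v=0$.

For a polynomial $Q(t)=\sum_jQ_jt^j$, (6) gives

$$
e^{\mathsf T}Q(A)X(0)=\sum_{j<s}Q_j\theta_j+e^{\mathsf T}Q(A)v .
$$

Since $A^sV=V$, it follows that $e^{\mathsf T}Q(A)=0$ if and only if $Q=t^sg$ with $e^{\mathsf T}g(A)V=0$. Let $f$ be the monic such $g$ of least degree. As $W=I+\epsilon A$, the polynomial $t^sf(t)$ is a constant multiple of $q_i(1+\epsilon t)$, so $\deg f=D$. Also $f_0\ne0$, since otherwise $AV=V$ would allow a factor $t$ to be cancelled from $f$.

Applying $e^{\mathsf T}f(A)$ to $A^jv\in V$ gives (5). Finally, the minimality of $f$ makes the forms $v\mapsto e^{\mathsf T}A^jv$, $0\le j<D$, linearly independent on $V$. So $\mu_0,\dots,\mu_{D-1}$ take arbitrary values, and every solution of (5) occurs. ∎

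As $f_0$ and $f_D$ are both nonzero, (5) is *reversible*: any $D$ consecutive terms can be prescribed, and they determine the solution in both directions. In particular, a solution with $D$ consecutive zeros vanishes identically.

The next lemma is needed only when no bound on $D$ is known. It is the high-order form of the rank test of Yuan et al. (2013).

**Lemma 2.** *Under Assumption 1, for almost every $X(0)$, the first singular matrix among $\Gamma_0,\Gamma_1,\dots$ is $\Gamma_D$.*

*Proof.* Let $H_N:=[\mu_{s+j+h}]_{j,h=0}^N$. The entries of $\Gamma_N$ are $\epsilon^se^{\mathsf T}A^sW^jW^hX(0)$. Expanding $W^j$ and $W^h$ binomially gives $\Gamma_N=\epsilon^sTH_NT^{\mathsf T}$, where $T=\big[\binom jl\epsilon^l\big]_{j,l=0}^N$ is triangular and invertible. So $\Gamma_N$ and $H_N$ have the same rank.

By (5), $H_D$ is singular. For $N<D$, Lemma 1 and reversibility provide an initial state with $\mu_s=\dots=\mu_{s+N-1}=0$ and $\mu_{s+N}=1$. Then $H_N$ has ones on its antidiagonal and zeros above it, so $\det H_N=\pm1$. Hence $\prod_{N<D}\det H_N$ is a nonzero polynomial in $X(0)$. ∎

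**Theorem 1.** *For the MAS (1) under Assumption 1, any agent can solve Problem 1 in each of the following cases.*

- *(a) If it knows an integer $N\ge D$, then $2N+s$ samples suffice for every $X(0)$.*
- *(b) If it knows nothing about the graph or the gains, then for almost every $X(0)$ the rank test of Remark 2 stops after $2D+s+1$ samples, and these suffice.*
- *(c) If it knows $q_i$, then $D+s$ samples suffice for every $X(0)$. Moreover, $D+s\le2D$ whenever $D\ge1$.*

*Proof.* The first two steps prove (a).

*Step 1: Fit a backward recurrence.* Consider the linear equations

$$
m_j=\sum_{l=1}^Nb_l\,m_{j+l},\qquad s\le j<s+N,\tag{7}
$$

in the unknowns $b_1,\dots,b_N$. They involve only $m_s,\dots,m_{2N+s-1}$, which are known and equal the corresponding terms of $\mu$. By (5), one solution is $b_l=-f_l/f_0$ for $l\le D$ and $b_l=0$ for $l>D$.

Now take *any* solution $b$. The sequence $j\mapsto\mu_j-\sum_lb_l\mu_{j+l}$ is a linear combination of shifts of $\mu$, so it satisfies (5). By (7), it has $N\ge D$ consecutive zeros. It therefore vanishes, that is,

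$$
\mu_j=\sum_{l=1}^Nb_l\,\mu_{j+l}\qquad\text{for all }j\ge0.\tag{8}
$$

*Step 2: Run it backward and subtract.* Starting from the known terms $\mu_s,\dots,\mu_{s+N-1}$, apply (8) for $j=s-1,s-2,\dots,0$. This gives $\theta_j=m_j-\mu_j$ for all $j<s$, and (3) gives $\wp_c(k)$.

*Step 3: The other two cases.* For (b), Lemma 2 supplies $D$ after $2D+s+1$ samples, and (a) applies with $N=D$.

For (c), $f$ is known, so (8) is available with $N=D$ and $b_l=-f_l/f_0$. Step 2 then uses only $m_0,\dots,m_{D+s-1}$. If $D\ge1$, then $e^{\mathsf T}V\ne0$, so some $w\in\mathbb R^n$ has $p^{\mathsf T}w=0$ and $w_i=1$. The state $v=[0;\dots;0;w]\in V$ gives $\mu_0=\dots=\mu_{s-2}=0$ and $\mu_{s-1}=1$. Reversibility forces $s-1<D$, which is the stated inequality. ∎

**Theorem 2.** *Under Assumption 1, in each case of Theorem 1, the same samples solve Problem 2 for the same initial states.*

*Proof.* After Step 2, the terms $\mu_0,\dots,\mu_{s+N-1}$ are known. If all $b_l$ vanish, then $\mu=0$ by (8). Otherwise, solving (8) for its last term with a nonzero coefficient generates all later $\mu_j$. Thus every $m_j=\theta_j+\mu_j$ is known. By (2) and (4),

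$$
x_i^{(\ell)}(k)=e^{\mathsf T}A^{\ell-1}(I+\epsilon A)^kX(0)=\sum_{j=0}^k\binom kj\epsilon^j\,m_{j+\ell-1}.
$$

Subtracting (3) yields

$$
\wp_i^{(\ell)}(k)=\sum_{j=0}^k\binom kj\epsilon^j\,\mu_{j+\ell-1}\tag{9}
$$

for $1\le\ell\le s$ and all $k\ge0$. ∎

The two proofs give the following procedure.

**Algorithm 1** *(Prediction by backward extension).*

1. Take a known bound $N\ge D$; by the Cayley–Hamilton theorem, $s(n-1)$ is one. If no bound is known, take the first $N$ for which $\Gamma_N$ is singular.
2. Form $m_0,\dots,m_{2N+s-1}$, and pick any solution of (7).
3. Compute $\mu_{s-1},\dots,\mu_0$ from (8), and set $\theta_j=m_j-\mu_j$.
4. Return (3) and (9), extending $\mu$ forward as needed.

**Corollary 1.** *Let Assumption 1 hold, and let every eigenvalue of $W$ other than 1 have modulus less than 1. Then, with $\wp_c$ as in (3), $\wp_i(k)\to0$ as $k\to\infty$.*

*Proof.* By (6) and (9), $\wp_i^{(\ell)}(k)=e^{\mathsf T}A^{\ell-1}W^kv$ with $v\in V$. Since $AV=V$, the restriction of $W$ to $V$ does not have the eigenvalue 1. Hence $W^kv\to0$. ∎

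The rest of this section justifies the two corrections mentioned in the introduction, and is not used in the proofs above. By Theorem 1, the originally stated length $2D+1$ is enough when $s=1$, and also when $q_i$ is known and $D\ge1$. For $s\ge2$ and a predictor given only the samples, $s$ and $\epsilon$, as in Hu et al., it is not enough in general, even if $D$ is known.

**Proposition 1.** *Let $s\ge1$, $n=2$, $a_{21}=1$, $a_{12}=0$, $\epsilon=1$, $\omega=-1$ and $i=2$. For any positive gains $c_l$ one has $D=s$. For almost every $X(0)$, there are arbitrarily close gains and an initial state that produce the same $2D+s-1$ samples but a different consensus vector.*

*Proof.* Here $p=[1;0]$. The terms $\mu_0,\dots,\mu_{s-1}$ are free, being the initial states of agent 2 relative to agent 1, and (2) gives $\mu_s=-\sum_{l<s}c_l\mu_l$. So $f=t^s+\sum_{l<s}c_lt^l$ and $D=s$. By (5),

$$
H_{s-1}\,[c_0;\dots;c_{s-1}]=-[\mu_{2s};\dots;\mu_{3s-1}],\tag{10}
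$$

and by Lemma 2, $H_{s-1}$ is invertible for almost every $X(0)$.

Replace $\mu_{3s-1}$, which does not occur in $H_{s-1}$, by $\mu_{3s-1}+\eta$ with a small $\eta\ne0$. Solving (10) now gives positive gains $\tilde c_l$ close to $c_l$, with polynomial $\tilde f$. Let $\tilde\mu$ solve the recurrence of $\tilde f$ and agree with $\mu$ at the indices $s,\dots,2s-1$. Reading the modified system row by row shows that

$$
\tilde\mu_j=\mu_j\quad(s\le j\le3s-2),\qquad\tilde\mu_{3s-1}=\mu_{3s-1}+\eta .
$$

The nonzero sequence $\tilde\mu-\mu$ satisfies the reversible recurrence of $f\tilde f$, so it cannot have $2s$ consecutive zeros. Hence $\tilde\mu_{s-1}\ne\mu_{s-1}$.

Start the new system from the state with sequence $\tilde\mu$ and with $\tilde\theta_j:=m_j-\tilde\mu_j$ for $j<s$. Then $\tilde m_j=m_j$ for $j\le3s-2$, so the first $3s-1=2D+s-1$ samples agree. However, $\tilde\theta_{s-1}\ne\theta_{s-1}$. ∎

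Thus the length $2D+s$ given by Theorem 1(a) with $N=D$ cannot be lowered in general. The spectral assumption of Hu et al. does not change this. For $c_l=\binom sl$ one has $f=(t+1)^s$, so $W$ has only the eigenvalues 1 and 0, and their assumption holds for all nearby gains.

**Remark 3.** The words "almost every" cannot be removed from Theorem 1(b), whatever stopping rule is used. Take a directed path $1\to2\to\dots\to n$ with unit weights, $\epsilon=1$, $\omega=-1$ and $c_l=\binom sl$. Again $W$ has only the eigenvalues 1 and 0. Let $x_1^{(1)}(0)=1$, and let all other initial values vanish. Then $\theta_0=1$, but agent $n$ observes zeros for all $k<n-1$. A rule that is correct for $X(0)=0$ must answer $\theta_0=0$ after finitely many zeros, so it fails on a long enough path.

## 4 Numerical simulation

The following example is computed exactly and can be checked by hand. Take the two-agent system of Proposition 1 with $s=2$, $c_0=1/2$ and $c_1=1$. Start agent 1 at position 1 and agent 2 at position 9, both with velocity 2. Agent 2 records these outputs and differences.

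| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $y(j)$ | 9 | 11 | 9 | 7 | 7 | 9 | 12 |
| $m_j$ | 9 | 2 | −4 | 4 | −2 | 0 | 1 |

The determinants of $\Gamma_0,\Gamma_1,\Gamma_2$ are $-4,-8,0$, so the rank test returns $N=2$. The equations (7) are $-4=4b_1-2b_2$ and $4=-2b_1$, whence $b_1=b_2=-2$. Two backward steps give

$$
\mu_1=-2(-4)-2(4)=0,\qquad\mu_0=-2(0)-2(-4)=8 .
$$

Therefore $\theta_0=1$, $\theta_1=2$ and $\wp_c(k)=[1+2k;\,2]$, which is the trajectory of agent 1. Formula (9) gives the position disagreements $8,8,4,0,-2,-2,-1,0,\dots$.

Now change the gains to $c_0=1$ and $c_1=3/2$, and start agent 1 at rest at position 8. Agent 2, started as before, records $9,11,9,7,7,8,\dots$. The first $2D+1=5$ samples are unchanged, while the consensus vector has become $[8;\,0]$. In both systems, the eigenvalues of $W$ other than 1 have modulus $1/\sqrt2$.

## 5 Conclusion

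For the MAS (1) with a spanning tree, both prediction theorems follow from the invertibility of $W-I$ on the disagreement subspace. This makes the recurrence of the output differences reversible, so one linear system and $s$ backward steps separate consensus from disagreement. The method is exact for every initial state when a bound on $D$ is known, and for almost every initial state otherwise. All results concern exact data, and sensitivity to noise is not addressed.
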